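\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LW}{\operatorname{wt}_{\mathsf{L}}}
\newcommand{\HW}{\operatorname{wt}_{\mathsf{H}}}
\newcommand{\LD}{\operatorname{d}_{\mathsf{L}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rnd}[1]{\lfloor #1\rceil}

\title[Explicit Lee-metric codes with order-optimal distances]
{Explicit Lee-metric codes of constant rate\\ with order-optimal distances}
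\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A code of length $n$ and rate $R>0$ over $\Z/q\Z$ has minimum Lee distance at most $nq^{1-R}$. We show that at constant rate this Singleton-like bound is attained, up to a constant factor, by explicit free codes. For $\eps\le R\le 1-\eps$, every modulus $q$ and every length $n$ with $Rn\in\Z$, we construct a code that corrects all errors of Lee weight at most $c\,nq^{1-R}$, where $c>0$ depends only on $\eps$. Construction and decoding are deterministic and take time polynomial in $n$ and $\log q$. For a fixed prime $p$ and a fixed rational rate $0<R<1$, we then construct one $p$-adic code of each such length whose reductions modulo all powers $q=p^s$ have this property, with $c$ depending only on $p$ and $R$. The generalized Lee distances that Bariffi and Weger defined through filtration subcodes are therefore all optimal up to the factor $c$ at the same time. Free codes with this last property are sparse as $s$ grows.
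\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Codes in the Lee metric go back to the work of Lee \cite{lee} in 1958. The metric charges an error according to its size, which suits phase modulation and partial-response channels \cite{rothsiegel}. It also explains the Kerdock and Preparata codes \cite{hammons}, and it has lately been studied in code-based cryptography \cite{leenp}.

In the Hamming metric over a large field, the Singleton bound gives the best possible minimum distance. Reed--Solomon codes attain it, they can be written down and decoded efficiently, and all of their generalized weights \cite{wei} are optimal as well. One would like to have codes that play this role in the Lee metric.

The search for them has mostly proceeded through upper bounds. Singleton-like bounds for the Lee metric were given by Shiromoto \cite{shiromoto} and by Alderson and Huntemann \cite{aldersonhuntemann}, and Byrne and Weger \cite{byrneweger} showed that very few codes attain them. Bariffi and Weger \cite{bw} obtained better bounds over $\Z/p^s\Z$ from several notions of generalized Lee weight; see also \cite{alderson}. Their most effective notion consists of the minimum distances of the filtration subcodes $\code\cap\langle p^i\rangle$. They also examined whether optimality determines these generalized distances, as it does for MDS codes.

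For a large modulus $q$ and rate $R$, the relevant scale is set by the pigeonhole principle, which gives
\begin{equation}\label{eq:intro}
 \LD(\code)\le n\,q^{1-R}.
\end{equation}
At constant rate the Gilbert--Varshamov bound is of the same order (see \cite{free} for its ring-linear version), but it provides neither a code nor a decoder. The algebraic constructions stay far below \eqref{eq:intro}. For negacyclic, BCH, Reed--Solomon and algebraic geometry codes \cite{berlekamp,rothsiegel,wku,rss}, the distance guaranteed in these works at a fixed rate is $O(n)$, however large the alphabet is.

In this paper we close the gap up to a constant factor, in two ways.

First, fix $\eps>0$. For every $q\ge2$ and all $n,k$ with $\eps\le k/n\le1-\eps$, Theorem~\ref{thm:allq} gives a free code of length $n$ and rank $k$ over $\Z/q\Z$ that corrects every error of Lee weight at most
\[
 c(\eps)\,n\,q^{1-k/n}.
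\]
The code is constructed and decoded in time polynomial in $n$ and $\log q$. No relation between $n$ and $q$ is assumed. For $q=p^s$, the parameters $n$, $p$ and $s$ may thus grow separately or together.

Second, fix a prime $p$ and a rational number $0<R<1$. For every $n$ with $Rn\in\Z$, Theorem~\ref{thm:padic} gives a single $p$-adic code of length $n$ and rate $R$ whose reduction $\code$ modulo any power $p^s$ is efficiently decodable up to Lee weight $c(p,R)\,np^{s(1-R)}$ and satisfies
\[
 c(p,R)\,n\,p^{s-(s-i)R}\;\le\;\LD\bigl(\code\cap\langle p^i\rangle\bigr)\;\le\;n\,p^{s-(s-i)R}
 \qquad(0\le i<s).
\]
The upper bound holds for every free code of rate $R$. Hence the whole hierarchy of \cite{bw} is optimal up to a factor that depends on neither $n$ nor $s$. A random choice does not produce such codes, since their density tends to zero as $s$ grows (Proposition~\ref{prop:density}).

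Several of our tools are borrowed. We use expander decoding \cite{sipserspielman}, arranged in a cascade as by Spielman \cite{spielman}, and multilevel concatenation \cite{bz}. Protecting higher digits by weaker codes is the principle of Construction~D for lattices \cite{barnessloane,lt}. Lemma~\ref{lem:window} combines the power-of-two gadget of \cite{mp12} with rounding to another modulus as in \cite{bv}. The main difficulty is that one parity check costs $\log q$ bits of redundancy, while a constant-factor loss in \eqref{eq:intro} pays for only $O(n)$ bits. When $q$ is very large, and in particular for a $p$-adic code, not a single check can be set aside for the expander. Both of our constructions therefore place the expander checks inside checks that already serve another purpose.

Section~\ref{sec:prelim} fixes the notation and proves the upper bounds. Section~\ref{sec:cascade} contains the two lemmas on expanders. We construct the codes for arbitrary moduli in Section~\ref{sec:allq}, and the $p$-adic codes in Section~\ref{sec:padic}, where we also treat density. Section~\ref{sec:comparison} compares our codes with earlier constructions, and Section~\ref{sec:conclusions} lists open questions.

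\section{Preliminaries}\label{sec:prelim}

Throughout, $q\ge2$ is an integer, $p$ is a prime, $\Z_p$ is the ring of $p$-adic integers and $\log$ is the binary logarithm. For a real vector we put $\|x\|=\sum_i|x_i|$. The corresponding operator norm $\|M\|$ of a matrix is the largest norm of a column. We write $\rnd{a}=\lfloor a+1/2\rfloor$ and apply this to vectors entry by entry. The number $a-\rnd a$ depends only on $a$ modulo $1$, and
\begin{equation}\label{eq:round}
 |\rnd a|\le 2|a|.
\end{equation}
All algorithms are deterministic.

\subsection{Ring-Linear Codes and the Lee Metric}
The \emph{Lee weight} $\LW(v)$ of $v\in(\Z/q\Z)^n$ is the least value of $\|x\|$ over all $x\in\Z^n$ that reduce to $v$. The Hamming weight is denoted by $\HW$. A code $\code\subseteq(\Z/q\Z)^n$ has \emph{rate} $R=\frac1n\log_q|\code|$, and its \emph{minimum Lee distance} $\LD(\code)$ is the least Lee weight of a difference of two distinct codewords. The code is \emph{linear} if it is a submodule, and \emph{free of rank $k$} if it is a submodule isomorphic to $(\Z/q\Z)^k$.

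By a \emph{$p$-adic code} of rank $k$ we mean a direct summand of $\Z_p^n$ of rank $k$; see \cite{cs}. Its reduction modulo any $p^s$ is a free code of rank $k$.

\begin{definition}[\cite{bw}]
Let $\code\subseteq(\Z/p^s\Z)^n$ be a nonzero linear code. For $0\le i<s$, its $i$-th \emph{filtration subcode} is $\code_i=\code\cap\langle p^i\rangle$, where $\langle p^i\rangle=p^i(\Z/p^s\Z)^n$. The \emph{generalized Lee distances} of $\code$ are $\LD^{i+1}(\code)=\LD(\code_i)$.
\end{definition}

A free code over $\Z/p^s\Z$ has a systematic generator matrix up to a permutation of the coordinates, so $\code_i=p^i\code$. For free codes it follows that
\begin{equation}\label{eq:filtration}
 \LD^{i+1}(\code)=p^i\,\LD(\code\bmod p^{s-i}).
\end{equation}

\subsection{A Singleton-like Bound}
The following is the classical box argument of Dirichlet and Thue.

\begin{proposition}\label{prop:upper}
Every code $\code\subseteq(\Z/q\Z)^n$ of rate $R>0$, linear or not, satisfies $\LD(\code)\le nq^{1-R}$. If $q=p^s$ and $\code$ is free, then
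\[
 \LD^{i+1}(\code)\le n\,p^{s-(s-i)R}\qquad(0\le i<s).
\]
\end{proposition}

\begin{proof}
Put $\rho=q^{1-R}<q$. The box $\{0,\dots,\lfloor\rho\rfloor\}^n$ has more than $\rho^n=q^n/|\code|$ elements modulo $q$, so its translates by the codewords are not disjoint. Two codewords therefore differ by at most $\rho$ in every coordinate. The second claim follows from the first and \eqref{eq:filtration}.
\end{proof}

\subsection{Syndrome Decoding}
We describe our codes by parity checks.

\begin{definition}
An integer matrix $H$ with $n$ columns \emph{corrects weight $t$} modulo $q$ if $x\bmod q$ can be computed from $Hx\bmod q$, in time polynomial in $n$ and $\log q$, for every $x\in\Z^n$ with $\|x\|\le t$.
\end{definition}

In this case every nonzero linear code annihilated by $H$ has minimum Lee distance greater than $t$, and errors of Lee weight at most $t$ can be decoded in polynomial time. If $H$ has at most $n-k$ rows, then its kernel over $\Z$ is a direct summand of $\Z^n$ of rank at least $k$. A basis of this kernel can be computed in polynomial time \cite{kb}, and any $k$ basis vectors generate a free code of rank $k$ modulo $q$.

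\section{Expander Cascades}\label{sec:cascade}

We use the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson \cite{crvw} in the following form. There are constants $D$, $\alpha>0$ and $n_0$ such that, for every $n\ge n_0$, one can construct in polynomial time a bipartite graph with $n$ left vertices, $\lfloor n/2\rfloor$ right vertices and left degrees at most $D$, in which every set $S$ of at most $\alpha n$ left vertices has at least $\frac78D|S|$ neighbours. To obtain every $n$, start from a graph whose left side is the next power of two and whose right side is four times smaller, delete left vertices and add isolated right vertices.

Below, a matrix may have no rows or no columns.

\begin{lemma}\label{lem:cascade}
There is an absolute constant $\Delta\ge2$, a power of two, with the following property. For every $n\ge1$ one can construct in polynomial time $0/1$-matrices $E_0,E_1,\dots$, where $E_j$ has size $\lfloor2^{-j-1}n\rfloor\times\lfloor2^{-j}n\rfloor$ and $\|E_j\|\le\Delta$. Put $P_0=\mathbb I_n$ and $P_{j+1}=E_jP_j$. A vector $v$ over any abelian group can be computed, with polynomially many group operations,
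\begin{enumerate}[(a)]
\item from $E_jv$, if $\HW(v)\le2^{-j}n/\Delta$;
\item from $P_jv$, if $\HW(v)\le\Delta^{-j}n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n_0$ is an integer with $\alpha n_0\ge3$. Take $\Delta\ge\max\{2D,4/\alpha,n_0\}$ and put $n_j=\lfloor2^{-j}n\rfloor$. If $n_j<n_0$, then (a) concerns only $v=0$, and we let $E_j=0$. Otherwise, let $E_j$ be the biadjacency matrix of the above graph with $n_j$ left vertices. The hypothesis of (a) then gives $\HW(v)\le\alpha n_j/2$.

We decode as in \cite{sipserspielman}. Suppose that $v$ has support $S$ with $0<|S|\le\alpha n_j$. At least $\frac34D|S|$ right vertices have exactly one neighbour in $S$. Hence $\HW(E_jv)\ge\frac34D|S|$. Moreover, some $i\in S$ is adjacent to at least $\frac34D$ of these vertices. The syndrome equals $v_i$ at all of them, and subtracting $v_i$ in position $i$ lowers the weight of the syndrome.

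The algorithm repeatedly subtracts some entry of the current syndrome in some position, whenever this lowers the weight of the syndrome. That weight never exceeds $D\alpha n_j/2$. Thus $|S|\le\alpha n_j$ implies $|S|\le\frac23\alpha n_j\le\alpha n_j-1$, and the bound $|S|\le\alpha n_j$ survives the next step. The algorithm can therefore stop only at the zero vector, and the subtracted values add up to $v$. This proves (a).

Under the hypothesis of (b), for $i<j$ we have $\HW(P_iv)\le D^i\Delta^{-j}n\le2^{-i}n/\Delta$. So (a) recovers $P_{j-1}v,\dots,P_0v$ in turn.
\end{proof}

Note that $P_j$ has $\lfloor2^{-j}n\rfloor$ rows and that $\|P_j\|\le\Delta^j$. Over $\Z$, each step of the algorithm at most doubles the largest syndrome entry, so the bit complexity is polynomial too. We will mostly apply the lemma to the difference between an unknown vector and an estimate of it.

The next lemma describes an integer vector of norm $O(n)$ by one linear form with $O(n)$ bits.

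\begin{lemma}\label{lem:single}
There is an absolute integer constant $B\ge1$ such that, for all integers $n,h\ge1$, one can construct $w\in\Z^n$ with $|w_i|\le2^{Bhn}$ for which every $z\in\Z^n$ with $\|z\|\le2^hn$ can be computed from $\langle w,z\rangle$. Both tasks take time polynomial in $n$ and $h$.
\end{lemma}

\begin{proof}
List the entries of $P_0z,P_1z,\dots$ in this order as $\zeta_1,\dots,\zeta_L$. If $\zeta_a$ is an entry of $P_jz$, we say that $a$ has level $j$ and put $\mu_a=M_j:=2^{h+5}\Delta(2\Delta)^j$. Define $w$ by
\[
 \langle w,z\rangle=\sum_{a=1}^L\mu_1\cdots\mu_{a-1}\,\zeta_a .
\]
We have $\log(\mu_1\cdots\mu_L)\le\sum_j2^{-j}n\log M_j=O(hn)$ and $|w_i|\le\mu_1\cdots\mu_L\sum_{j\le\log n}\Delta^j$. This gives the bound on $w$.

Define carries and digits by
\[
 c_0=0,\qquad c_a=\rnd{(\zeta_a+c_{a-1})/\mu_a},\qquad \hat\zeta_a=\zeta_a+c_{a-1}-\mu_ac_a .
\]
The integers $\hat\zeta_a\in[-\mu_a/2,\mu_a/2)$ are the digits of $\langle w,z\rangle$ modulo $\mu_1\cdots\mu_L$ in the balanced mixed-radix system, so we can compute them. Let $\gamma_j$ be the sum of the $|c_a|$ at level $j$, and put $\gamma_{-1}=0$. By \eqref{eq:round},
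\[
 M_j\gamma_j\le2\bigl(\Delta^j2^hn+\gamma_j+\gamma_{j-1}\bigr).
\]
If $\gamma_{j-1}\le n$, this gives $\gamma_j\le8\Delta^j2^hn/M_j=2^{-j}n/(4\Delta)$. By induction, this bound holds for all $j$.

Now $\hat\zeta_a\ne\zeta_a$ only if $c_{a-1}$ or $c_a$ is nonzero. The digits at level $j$ therefore differ from $P_jz$ in at most $2\gamma_j+\gamma_{j-1}\le2^{-j}n/\Delta$ positions. By Lemma~\ref{lem:cascade}(a) we can compute $P_jz$ once $P_{j+1}z$ is known. Since $P_jz$ is the empty vector for $j>\log n$, descending induction yields $P_0z=z$.
\end{proof}

\section{Codes for Every Modulus}\label{sec:allq}

In this section we write $r=n-k$ and $\rho=q^{r/n}$.

\begin{theorem}\label{thm:allq}
For every $\eps>0$ there is $c>0$ with the following property. Let $q\ge2$, $n\ge1$ and $k$ be integers with
\[
 k\ge\eps n\qquad\text{and}\qquad(n-k)\log q\ge\eps n .
\]
Then one can construct a free code $\code\subseteq(\Z/q\Z)^n$ of rank $k$ with
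\[
 \LD(\code)>c\,n\,q^{1-k/n},
\]
and decode it from every error of Lee weight at most $c\,nq^{1-k/n}$. Both tasks take time polynomial in $n$ and $\log q$.
\end{theorem}

The hypotheses hold for every $q$ if $\eps\le k/n\le1-\eps$.

The plan is to let the syndrome of $x$ reveal $Wx$ modulo $1$, for an invertible matrix $W$ of norm $O(1/\rho)$. If $\|x\|=O(n\rho)$, then the missing integer part of $Wx$ has norm $O(n)$, and Lemma~\ref{lem:single} applies to it.

\subsection{Small Linear Forms}
The next lemma constructs $W$ from $r-1$ checks and $\tau'$ further bits. Those bits will occupy only a part of the last check.

\begin{lemma}\label{lem:window}
Let $k,r,\sigma,\tau\ge1$ and $0\le\tau'\le\tau$ be integers with $k\sigma\le(r-1)\tau+\tau'$, and put $n=k+r$. One can construct a matrix $A\in\Z^{(r-1)\times(n-1)}$, a rational linear form $\psi$ and an invertible rational matrix $W$ of size $n-1$ with
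\[
 \|W\|\le2^{1-\sigma}+4\Bigl(3+\frac{\log q}{\tau}\Bigr)\frac{2^\tau}{q},
\]
such that for every $x\in\Z^{n-1}$ one can compute
\begin{enumerate}[(a)]
\item $2^{\tau'}\psi(x)\bmod1$ from $Ax\bmod q$;
\item $Wx\bmod1$ from $Ax\bmod q$ and $\psi(x)\bmod1$.
\end{enumerate}
All of this takes time polynomial in $n$, $\tau$ and $\log q$.
\end{lemma}

\begin{proof}
Write $x=(u_1,\dots,u_k,y_1,\dots,y_{r-1})$ and $X=\sum_{i=1}^k2^{(i-1)\sigma}u_i$. Define
\[
 (Ax)_j=y_j+\sum_{i=1}^k\bigl\lfloor q\,2^{(i-1)\sigma-j\tau}\bigr\rfloor u_i\qquad(1\le j<r).
\]
Put $\phi_0=X$, $\phi_j=(Ax)_j/q$ for $1\le j<r$, and $\psi=\phi_r=2^{-\tau'}\phi_{r-1}$. Then (a) is clear.

Let $b_j=j\tau$ for $j<r$ and $b_r=(r-1)\tau+\tau'$, and define the linear forms $\nu_j$ by
\[
 \phi_j=2^{-b_j}X+\nu_j\qquad(0\le j\le r).
\]
Thus $\nu_0=0$ and $\nu_r=2^{-\tau'}\nu_{r-1}$. For $1\le j<r$, the coefficient of $u_i$ in $q\nu_j$ is minus the fractional part of $q2^e$, where $e=(i-1)\sigma-j\tau$. Fix $i$. This fractional part vanishes if $e\ge0$. At most $1+(\log q)/\tau$ values of $j$ have $-\log q\le e<0$, and the fractional parts with $e<-\log q$ sum to at most $2$. Hence
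\begin{equation}\label{eq:nu}
 S:=\sum_{j=1}^{r-1}|\nu_j|\le\Bigl(3+\frac{\log q}{\tau}\Bigr)\frac{\|x\|}{q},
 \qquad |\nu_r|\le S .
\end{equation}

For $1\le i\le k$ let $j(i)$ be the least $j$ with $b_j\ge i\sigma$, and put $e_i=b_{j(i)}-i\sigma$. Then $0\le e_i<\tau$. The rows of $W$ are the linear forms
\begin{align}
 2^\tau\phi_j-\phi_{j-1}&=2^\tau\nu_j-\nu_{j-1}&&(1\le j<r),\label{eq:W1}\\
 2^{e_i}\phi_{j(i)}-\sum_{l>i}2^{(l-1-i)\sigma}u_l&=2^{e_i}\nu_{j(i)}+\sum_{l\le i}2^{(l-1-i)\sigma}u_l&&(1\le i\le k).\label{eq:W2}
\end{align}
The left-hand sides are integer combinations of the $\phi_j$ and the $u_l$, which proves (b). If all these forms vanish at a real vector $x$, then \eqref{eq:W1} gives $\nu_j=0$ for all $j$. Next \eqref{eq:W2} gives $u=0$, and finally $y_j=q\nu_j=0$. So $W$ is invertible.

The forms \eqref{eq:W1} contribute at most $2^{\tau+1}S$ to $\|Wx\|$. The exponents $e_i$ that belong to one value of $j(i)$ are distinct, so the corresponding powers $2^{e_i}$ sum to less than $2^\tau$. The forms \eqref{eq:W2} therefore contribute at most $2^{\tau+1}S+2^{1-\sigma}\|u\|$. The bound on $\|W\|$ follows from \eqref{eq:nu}.
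\end{proof}

\begin{example}
Let $q=1009$, $k=1$, $r=3$, $\sigma=6$, $\tau=3$ and $\tau'=0$. The checks are $y_1+126u$ and $y_2+15u$, and
\[
 W=\frac1{1009}\begin{pmatrix}-1&8&0\\-6&-1&8\\15&0&1\end{pmatrix}.
\]
If $x\ne0$ satisfies both checks modulo $1009$, then $Wx$ is a nonzero integer vector. Hence $\|x\|\ge1/\|W\|=1009/22$.
\end{example}

\subsection{Short Codes}
We first treat lengths that are small compared with $\log q$. For later use we also show that $j$ further checks multiply the decoding radius by $2^j$.

\begin{proposition}\label{prop:short}
For every $\eps>0$ there are $\delta,c_1\in(0,1]$ with the following property. If $n\le\delta\log q$ and $\eps n\le k<n$, then one can construct in polynomial time integer matrices $H_0$ with $r$ rows and $H_j$ with $j$ rows, for $j\ge1$, such that modulo $q$
\begin{enumerate}[(a)]
\item $H_0$ corrects weight $c_1n\rho$;
\item the rows of $H_0$ and $H_j$ together correct weight $2^jc_1n\rho$.
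\end{enumerate}
\end{proposition}

\begin{proof}
Note that $n\ge2$. Put $B_1=4B+6$ and
\[
 \tau=\Bigl\lfloor\frac kn\log q\Bigr\rfloor,\qquad\tau'=\tau-B_1n,\qquad
 \sigma=\Bigl\lfloor\frac{r\tau-B_1n}{k}\Bigr\rfloor .
\]
We have $\log q\ge n/\delta$ and $\log\rho\ge1/\delta$. If $\delta$ is small enough in terms of $\eps$, then
\[
 \tau\ge\frac\eps2\log q\ge B_1n,\qquad\sigma\ge\log\rho-\frac{B_1+1}{\eps}-1\ge1 .
\]
So Lemma~\ref{lem:window} applies. Since $2^\tau\le q/\rho$, it gives $\|W\|\le C/\rho$ with $C\ge1$ depending only on $\eps$. Put $c_1=1/(2C)$.

For $j\ge n$ we take for $H_j$ the identity matrix, padded with zero rows. So let $0\le j<n$, and let $x=(x',x_n)\in\Z^{n-1}\times\Z$ satisfy $\|x\|\le2^jc_1n\rho$. With $z=\rnd{Wx'}$ and $\lambda=2^{2n+1-\tau}$ we have
\[
 \|Wx'\|\le2^{j-1}n\le4^n,\qquad\|z\|\le2^jn,\qquad\|x\|/q\le2^{j-\tau}n<\lambda/4 .
\]

Let $\ell$ be either $\psi$ or the zero form, and let $w\in\Z^{n-1}$ satisfy $|w_i|\le2^{4Bn}$. Round down the coefficients of the form $q\bigl(\ell(x')+\lambda\langle w,Wx'\rangle\bigr)$ and add $x_n$. The resulting integer form $f_{\ell,w}$ satisfies
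\begin{equation}\label{eq:measure}
 \frac{f_{\ell,w}(x)}{q}=\ell(x')+\xi,\qquad\xi=\lambda\bigl(\langle w,Wx'\rangle+\eta\bigr),\qquad|\eta|<\frac14 ,
\end{equation}
and
\begin{equation}\label{eq:xi}
 |\xi|\le2^{(4B+4)n+2-\tau}<2^{-\tau'-1}\le\frac12 .
\end{equation}

Let $H_0$ consist of the forms $Ax'$ and the form $f_{\psi,w}$, where $w$ comes from Lemma~\ref{lem:single} with length $n-1$ and $h=1$. By Lemma~\ref{lem:window}(a), the syndrome confines $\psi(x')$ to a known coset of $2^{-\tau'}\Z$. By \eqref{eq:measure} and \eqref{eq:xi}, the last syndrome entry then determines both $\psi(x')\bmod1$ and the real number $\xi$. Lemma~\ref{lem:window}(b) gives $Wx'-z$. We thus know the integer $\langle w,z\rangle$ with an error of less than $1/4$, that is, exactly. If $j=0$, then $\|z\|\le2(n-1)$, and Lemma~\ref{lem:single} yields $z$.

If $1\le j<n$, we cut $z$ into at most $j$ segments of length $n'=\lceil n/j\rceil\le2n/j$, padding the last one with zeros. Each segment has norm at most $2^jn\le4^jn'$. Lemma~\ref{lem:single} with $h=2j$ provides for each segment a vector $w$ that is supported on it and has $|w_i|\le2^{4Bn}$. Let $H_j$ consist of the corresponding forms $f_{0,w}$, padded with zero rows. We know $Wx'-z$ from $H_0$, so \eqref{eq:measure} and \eqref{eq:xi} give each $\langle w,z\rangle$, and hence $z$.

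In both cases we obtain $Wx'$ and therefore $x'$. The last row of $H_0$ then gives $x_n\bmod q$.
\end{proof}

\subsection{Long Codes}
We now join short codes by multilevel concatenation.

\begin{proof}[Proof of Theorem~\ref{thm:allq}]
It suffices to construct a matrix with at most $r$ rows that corrects weight $cn\rho$. We may assume that $\eps\le1/2$. Take $\delta$ and $c_1$ from Proposition~\ref{prop:short}, and put
\[
 g=\log\Delta,\qquad L=3(2g+1)/\delta,\qquad c_2=c_12^{-L-1}/\Delta .
\]

\emph{Case 1: $\log\rho\ge L$.} We show that weight $c_2n\rho$ can be corrected. By Proposition~\ref{prop:short} we may assume that $n>\delta\log q$. Since $\delta\log q\ge\delta L\ge9$, the integer $m=\lfloor\frac12\delta\log q\rfloor$ is at least $\frac13\delta\log q$. Split the coordinates into $N=\lfloor n/m\rfloor$ blocks of lengths $m_b\in[m,2m)$, and put
\[
 r_b=\lfloor m_br/n\rfloor-2g .
\]
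Since $m_br/n\ge\frac13\delta\log\rho\ge2g+1$, we have $r_b\ge1$. Moreover,
\[
 m_b-r_b\ge\eps m_b,\qquad q^{r_b/m_b}\ge\rho\,q^{-(2g+1)/m}\ge2^{-L}\rho .
\]
Proposition~\ref{prop:short}, with length $m_b$ and redundancy $r_b$, gives matrices $H^{(b)}_j$ for block $b$. With $t=c_12^{-L}m\rho$, the matrix $H_0^{(b)}$ corrects weight $t$, and together with $H^{(b)}_{gj}$ it corrects weight $\Delta^jt$.

Write $x=(x_1,\dots,x_N)$ in blocks, and take the matrices $P_j$ of Lemma~\ref{lem:cascade} for length $N$. Our checks are all the $H_0^{(b)}x_b$ and, for $1\le j\le\log N$, the image under $P_j$ of
\[
 \bigl(H^{(1)}_{gj}x_1,\dots,H^{(N)}_{gj}x_N\bigr),
\]
viewed as a vector of length $N$ over the group $(\Z/q\Z)^{gj}$. The number of checks is at most
\[
 \sum_br_b+\sum_{j\ge1}gj\,2^{-j}N\le(r-2gN)+2gN=r .
\]

Let $\|x\|\le tN/\Delta$. We run the block decoders with their time bounds, allowing any output on a block that is too heavy. The matrices $H_0^{(b)}$ give estimates that are correct modulo $q$ whenever $\|x_b\|\le t$. Suppose that, for some $j\ge1$, our estimates are correct whenever $\|x_b\|\le\Delta^{j-1}t$. Then at most $\Delta^{-j}N$ of them are wrong. If $j>\log N$, none is wrong. Otherwise Lemma~\ref{lem:cascade}(b) recovers all the $H^{(b)}_{gj}x_b\bmod q$, and we obtain estimates that are correct whenever $\|x_b\|\le\Delta^jt$. So we find $x\bmod q$. Finally, $mN\ge n/2$ gives $tN/\Delta\ge c_2n\rho$.

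\emph{Case 2: $\eps\le\log\rho<L$.} Now $\rho$ is bounded, so it suffices to correct a constant multiple of $n$. Fix $j\ge0$, depending only on $\eps$, with $2^j\eps\ge L$. Put $n'=\lfloor2^{-j}n\rfloor$ and take the matrices of Lemma~\ref{lem:cascade} for length $n$. If $r\ge n'/2$, then $P_{j+1}$ has at most $r$ rows and corrects weight $\Delta^{-j-1}n$, because $\HW(x)\le\|x\|$.

If $r<n'/2$, then $n'-r\ge\eps n'$ and $(r/n')\log q\ge L$. Case~1 gives a matrix $H'$ with $n'$ columns and at most $r$ rows that corrects weight $c_2n'$. If $\|x\|\le c_2\Delta^{-j}n'$, then $H'P_jx\bmod q$ yields $P_jx\bmod q$, and Lemma~\ref{lem:cascade}(b) yields $x\bmod q$. Since $n'\ge2^{-j-1}n$, the matrix $H'P_j$ is as required.
\end{proof}

\section{Codes with an Order-Optimal Filtration}\label{sec:padic}

The codes of Section~\ref{sec:allq} are adapted to one modulus. By \eqref{eq:filtration}, controlling all generalized Lee distances means controlling all reductions of the same code.

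\begin{theorem}\label{thm:padic}
Let $p$ be a prime and let $0<R<1$ be rational. There is $c=c(p,R)>0$ such that, for every $n\ge1$ with $Rn\in\Z$, there is a $p$-adic code $\V\subseteq\Z_p^n$ of rank $Rn$ with the following properties for every $s\ge1$.
\begin{enumerate}[(a)]
\item The free code $\code=\V\bmod p^s$ can be constructed, and decoded from every error of Lee weight at most $c\,np^{s(1-R)}$, in time polynomial in $n$ and $s$ for fixed $p$ and $R$.
\item For $0\le i<s$,
\[
 c\,n\,p^{s-(s-i)R}<\LD^{i+1}(\code)\le n\,p^{s-(s-i)R}.
\]
\end{enumerate}
\end{theorem}

For the proof we fix $p$ and write $R=k_0/m$ in lowest terms, with $r_0=m-k_0$. All constants may depend on $p$ and $R$.

\subsection{A Single Block}
Choose a monic irreducible $f\in\Z[X]$ of degree $m$ with $f\equiv X^{r_0}(X-1)^{k_0}\pmod p$. One exists, because by the Chinese remainder theorem we may require $f$ to be Eisenstein at another prime. Identify $\OO=\Z[X]/(f)$ with $\Z^m$ through the basis $1,X,\dots,X^{m-1}$. By Hensel's lemma,
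\[
 \Z_p[X]/(f)\cong\Z_p[X]/(f_1)\times\Z_p[X]/(f_2)
\]
with $f_1$ and $f_2$ monic of degrees $r_0$ and $k_0$. Let $\pi\colon\Z_p^m\to\Z_p^{r_0}$ be the projection onto the first factor. It is surjective, it maps $1$ to $1$, and Hensel lifting computes it modulo $p^s$ in time polynomial in $s$.

The next lemma is the classical Liouville argument for algebraic numbers. For the lattices attached to $p$-adic approximation, see \cite{deweger}.

\begin{lemma}\label{lem:norm}
There is $c_0>0$ such that, for all integers $0\le b\le s$, every $y\in\OO$ with
\[
 \|y\|<c_0\,p^{s(1-R)+bR}
\]
can be computed from $\pi(y)\bmod p^s$ and $y\bmod p^b$ in time polynomial in $s$.
\end{lemma}

\begin{proof}
The data determine the coset of $y$ modulo the lattice
\[
 I=\{u\in p^b\OO:\pi(u)\equiv0\bmod p^s\}.
\]
Let $0\ne u\in I$. The determinant of multiplication by $u$ is a nonzero integer, since $f$ is irreducible. Computing it on the two factors above shows that it is divisible by $p^{sr_0+bk_0}$. It is also a fixed form of degree $m$ in the coordinates of $u$. Hence $\|u\|\ge2c_0p^{(sr_0+bk_0)/m}$ for a suitable $c_0>0$.

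It follows that $y$ is the unique shortest vector of its coset. Finding it is an integer program in a bounded number of variables, which can be solved in polynomial time \cite{lenstra}.
\end{proof}

\begin{example}
For $p=2$ and $R=1/2$ take $f=X^2-X+2$. Its even root $\lambda\in\Z_2$ is the number that defines the $2$-adic Hamming code in \cite{cs}. Here $\pi(u_0+u_1X)=u_0+\lambda u_1$, and the determinant is $u_0^2+u_0u_1+2u_1^2\le2\|u\|^2$. The code generated by $(-\lambda,1)$ therefore has minimum Lee distance at least $2^{(s-1)/2}$ modulo every $2^s$.
\end{example}

\subsection{Chains of Blocks}
A direct sum of copies of $\ker\pi$ has distance of order $p^{s(1-R)}$. To gain the factor $n$ we need the checks $P_j$, but only to a precision $p^{a_j}$ that does not depend on $s$. We will obtain each of them from a chain of $a_j$ blocks, without adding any row to the parity-check matrix.

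Choose a positive integer $\beta$ with $p^{R\beta}\ge\Delta^8$ and put $a_j=\beta j^2$. Then
\begin{equation}\label{eq:aj}
 p^{Ra_j}\ge\Delta^{8j^2}\quad\text{and}\quad p^{Ra_{j-1}}\ge\Delta^{2j^2}\qquad(j\ge2).
\end{equation}
Fix $j_0\ge2$ with $2m\sum_{j\ge j_0}2^{-j}a_j\le1$.

Let $n$ be a multiple of $m$, and view $x\in\Z^n$ as a list of $n/m$ blocks in $\OO$. Take the matrices $P_j$ of Lemma~\ref{lem:cascade} for length $n$. For every $j\ge j_0$ and every row of $P_j$ we reserve two \emph{chains of level $j$}, one of the first kind and one of the second kind. A chain of level $j$ is an ordered list of $a_j$ block positions. By the choice of $j_0$, all chains can be taken disjoint.

Let $v(x)$ be the vector that agrees with $x$ on the first block of every chain and is zero elsewhere. We define an integer matrix $T$ by describing $y=Tx$. Outside the chains, $y$ agrees with $x$. On a chain of level $j$ with blocks $x_1,\dots,x_a$, where $a=a_j$, we put
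\begin{equation}\label{eq:chain}
 y_i=x_{i+1}-px_i\quad(1\le i<a),\qquad y_a=F-px_a .
\end{equation}
Here $F\in\Z\subset\OO$ is the \emph{load} of the chain. It is the entry, in the row to which the chain belongs, of
\[
 P_j\,y^{<j}\quad\text{for the first kind},\qquad P_j\,v(x)\quad\text{for the second kind},
\]
where $y^{<j}$ is obtained from $y$ by setting to zero the last block of every chain of level at least $j$. Since $y^{<j}$ involves only loads of smaller level, this defines $y$ by induction on $j$.

Let $T'$ be the matrix defined in the same way, but with all loads of the first kind replaced by zero. For both matrices, and also for real vectors $x$, summing \eqref{eq:chain} gives
\begin{equation}\label{eq:telescope}
 \sum_{i=1}^ap^{a-i}y_i=F-p^ax_1 .
\end{equation}

We need one estimate for $T$ and one for the inverse of $T'$. For the second, put $\gamma=R/2$ and $|e|_\gamma=\sum_i|e_i|^\gamma$ for a real vector $e$. This function is subadditive. It satisfies $|Pe|_\gamma\le\|P\|\,|e|_\gamma$ for integer matrices $P$, and $|z|_\gamma\le\|z\|$ for integer vectors $z$. We write $z^{(j)}$ for the restriction of $z$ to the last blocks of the chains of level $j$.

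\begin{lemma}\label{lem:T}
\begin{enumerate}[(a)]
\item If $y=Tx$, then $\|y^{<j}\|\le(p+1)\Delta^{j^2}\|x\|$ for all $j\ge j_0$.
\item If $e\in\mathbb R^n$ and $z=T'e$, then
\[
 |v(e)|_\gamma\le2\,|z^{<j_0}|_\gamma+2\sum_{j\ge j_0}\Delta^{-4j^2}|z^{(j)}|_\gamma .
\]
\item The matrices $T$ and $T'$ are invertible over $\mathbb Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:chain} we have $\|y^{<j_0}\|\le(p+1)\|x\|$ and
\[
 \|y^{<j+1}\|\le(1+\Delta^j)\|y^{<j}\|+(\Delta^j+p)\|x\| .
\]
Since $\Delta^j+p\le(p+1)\Delta^{j^2}$ and $2+\Delta^j\le\Delta^{2j+1}$, part (a) follows by induction.

For (b), apply \eqref{eq:telescope} to $T'$. On each chain it gives $e_1=p^{-a}F-\sum_{i=1}^ap^{-i}z_i$, where $F$ is zero or an entry of $P_jv(e)$. Summing over all chains, we get
\[
 |v(e)|_\gamma\le|z^{<j_0}|_\gamma+\sum_{j\ge j_0}p^{-\gamma a_j}\bigl(\Delta^j|v(e)|_\gamma+|z^{(j)}|_\gamma\bigr).
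\]
By \eqref{eq:aj} we have $p^{-\gamma a_j}\le\Delta^{-4j^2}$. As $\sum_{j\ge j_0}\Delta^{j-4j^2}\le1/2$, part (b) follows.

If $T'e=0$, then $v(e)=0$ by (b), and then $e=0$ by \eqref{eq:chain}. If $Te=0$, then all loads of the first kind vanish, so $T'e=0$. This proves (c).
\end{proof}

\subsection{Decoding Modulo Every Power}
Let $H$ be the matrix over $\Z_p$ that applies $T$ and then applies $\pi$ to every block. It has $(1-R)n$ rows and does not depend on $s$.

\begin{proposition}\label{prop:decode}
There is $c=c(p,R)>0$ such that, for every $s\ge1$, the reduction of $H$ modulo $p^s$ corrects weight $c\,np^{s(1-R)}$.
\end{proposition}

\begin{proof}
Put $q=p^s$, $\rho=q^{1-R}$ and
\[
 c=\frac{\min\{c_0/m,\,1/12\}}{(p+1)\,\Delta^{2j_0^2}} .
\]
Let $x\in\Z^n$ with $\|x\|\le cn\rho$, and let $y=Tx$. We are given $\pi$ of every block of $y$ modulo $q$. Let $J$ be the least $j\ge j_0$ with $a_j\ge s$. Put $b_{j_0-1}=0$, and $b_j=\min\{a_j,s\}$ for $j\ge j_0$.

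\emph{Step 1: reading the loads.} Apply $\pi$ to \eqref{eq:telescope}. Since $\pi(1)=1$, we obtain the load of every chain of level $j$ modulo $p^{b_j}$. So we know $P_jy^{<j}$ and $P_jv(x)$ modulo $p^{b_j}$ for all $j\ge j_0$.

\emph{Step 2: finding $y$ modulo $q$.} Let $j_0\le j\le J$, and suppose that $y\bmod p^{b_{j-1}}$ is known. For $j=j_0$ this assumes nothing. We apply Lemma~\ref{lem:norm} with $b=b_{j-1}$ to each block of $y$ that is retained in $y^{<j}$. It can fail only on a block of norm at least $c_0\rho p^{Rb_{j-1}}$. By Lemma~\ref{lem:T}(a), the resulting estimate of $y^{<j}$ is wrong in at most
\[
 \frac{m(p+1)\Delta^{j^2}c\,n}{c_0\,p^{Rb_{j-1}}}
 \le\frac{\Delta^{j^2-2j_0^2}}{p^{Rb_{j-1}}}\,n\le\Delta^{-j}n
\]
coordinates. The last inequality is immediate for $j=j_0$. For $j>j_0$ it follows from \eqref{eq:aj}, since then $b_{j-1}=a_{j-1}$. Step~1 and Lemma~\ref{lem:cascade}(b) now give $y^{<j}\bmod p^{b_j}$.

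Each remaining block of $y$ is the last block of a chain of some level $l\ge j$. Since $b_j\le b_l\le a_l$, we know every other term of \eqref{eq:telescope} for this chain modulo $p^{b_j}$. Hence we obtain $y\bmod p^{b_j}$. After the step $j=J$ we know $y\bmod q$.

\emph{Step 3: finding $x$ modulo $q$.} This needs an argument, because $T$ is in general singular modulo $p$. From $y\bmod q$ we compute all loads of the first kind modulo $q$, and thus $T'x\bmod q$. Put $z=\rnd{T'x/q}$ and $e=T'^{-1}z$. We know the vector $T'x-qz$, so we can compute the rational vector
\[
 \hat x=T'^{-1}(T'x-qz)=x-qe .
\]
By \eqref{eq:round} and \eqref{eq:chain},
\[
 \|z^{<j_0}\|\le2(p+1)\frac{\|x\|}{q},\qquad\|z^{(j)}\|\le2(p+1)\Delta^j\frac{\|x\|}{q}.
\]
Lemma~\ref{lem:T}(b) therefore gives
\[
 |v(e)|_\gamma\le6(p+1)\frac{\|x\|}{q}\le6(p+1)\,c\,n\,q^{-R}.
\]
The vector $\rnd{v(\hat x)}$ can differ from $v(x)$ only where $v(e)$ has absolute value at least $1/(2q)$. The number of such coordinates is at most
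\[
 (2q)^\gamma|v(e)|_\gamma\le12(p+1)\,c\,n\,q^{-R/2}\le\Delta^{-2j_0^2}q^{-R/2}n\le\Delta^{-J}n .
\]
Again the last inequality is immediate for $J=j_0$. For $J>j_0$ it follows from $s>a_{J-1}$ and \eqref{eq:aj}. Since $b_J=s$, Step~1 gives $P_Jv(x)\bmod q$, and Lemma~\ref{lem:cascade}(b) yields $v(x)\bmod q$. The relations $x_{i+1}=px_i+y_i$ then give $x\bmod q$ on the chains. Outside the chains $x$ agrees with $y$.

Chains exist only for $j\le\log n$, so by Lemma~\ref{lem:T}(a) the entries of $T$ have $O(\log^2(2n))$ bits. The same is true of $T'$. Hence every step takes time polynomial in $n$ and $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:padic}]
Let $\V=\{x\in\Z_p^n:Hx=0\}$. Let $p^h$ be the largest power of $p$ that divides $\det T\ne0$, so that $h=O(n\log^2(2n))$. Since $\pi$ is surjective, the image of $H$ contains $p^h\Z_p^{(1-R)n}$. In particular, $\V$ is a direct summand of rank $Rn$. Moreover, every solution of $Hx\equiv0\bmod p^{s+h}$ is congruent modulo $p^s$ to an element of $\V$. We can therefore compute $\V\bmod p^s$ by solving this linear system and reducing the solutions modulo $p^s$.

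Part (a) now follows from Proposition~\ref{prop:decode}. In particular, $\LD(\V\bmod p^b)>c\,np^{b(1-R)}$ for every $b\ge1$. Taking $b=s-i$ in \eqref{eq:filtration} gives the lower bound in (b). The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Density of Codes with an Order-Optimal Filtration}
We finally show that a typical free code does not have the property in Theorem~\ref{thm:padic}(b), whatever the constant. This is the analogue of the classical fact that badly approximable numbers form a set of measure zero.

\begin{proposition}\label{prop:density}
Fix a prime $p$, integers $0<k<n$ and $\eta\in(0,1)$, and put $R=k/n$. Among the free codes of rank $k$ in $(\Z/p^s\Z)^n$, the proportion that satisfy
\[
 \LD^{i+1}(\code)\ge\eta\,p^{s-(s-i)R}\qquad\text{for all }0\le i<s
\]
tends to zero exponentially fast as $s\to\infty$.
\end{proposition}

\begin{proof}
Every free code has the form $\{(u,Au)\}$ for one of the $\binom nk$ choices of information set. So it suffices to treat such a code with $A$ uniformly random. Put $\rho_b=p^{b(1-R)}$, and call $A$ \emph{good at $b$} if the code has minimum Lee distance at least $\eta\rho_b$ modulo $p^b$. By \eqref{eq:filtration}, the condition in the statement says that $A$ is good at every $b\in\{1,\dots,s\}$.

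Condition on $A\bmod p^b$, and suppose that $A$ is good at $b$. The lattice
\[
 \Lambda_b=\{(u,y)\in\Z^k\times\Z^{n-k}:y\equiv Au\bmod p^b\}
\]
has determinant $\rho_b^n$ and no nonzero vector of norm less than $\eta\rho_b$. By Minkowski's second theorem \cite{cassels}, it has a basis of vectors of norm at most $C\rho_b$, where $C=C(n,\eta)$. Since $\Lambda_b$ projects onto $\Z^k$, some basis vector $(u,y)$ has $u\not\equiv0\bmod p$.

Fix $\ell\ge1$ with $\eta p^{\ell(1-R)}>C$, and let $b+\ell\le s$. With conditional probability $p^{-(n-k)\ell}$, the vector $(u,y)$ lies in $\Lambda_{b+\ell}$, and then $A$ is not good at $b+\ell$. The probability that $A$ is good at every $b$ is therefore at most $(1-p^{-(n-k)\ell})^{\lfloor(s-1)/\ell\rfloor}$.
\end{proof}

\section{Comparison of the Constructions}\label{sec:comparison}

Table~\ref{tab:compare} lists the order of the guaranteed minimum Lee distance at a fixed rate $R$. For instance, the bound of Wu, Kuijper and Udaya \cite{wku}, as corrected in \cite[Theorem~4.3]{rss}, gives $n(1-R^2)/(4R)$ asymptotically in genus zero, independently of $q$.

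\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|}
\hline
Codes & Modulus & Order of distance\\
\hline\hline
BCH and geometric codes \cite{rothsiegel,wku,rss} & prime & $n$\\
\hline
Weighing matrices, $R=1/2$ \cite{evy} & $q\le n$ & $q$\\
\hline
Direct sums of the block of Lemma~\ref{lem:norm} & all $p^s$ at once, $p$ fixed & $q^{1-R}$\\
\hline
Theorem~\ref{thm:allq} & any given $q$ & $nq^{1-R}$\\
\hline
Theorem~\ref{thm:padic} & all $p^s$ at once, $p$ fixed & $nq^{1-R}$\\
\hline
\end{tabular}
\medskip
\caption{Explicit codes at a fixed rate. The upper bound is $nq^{1-R}$.}\label{tab:compare}
\end{table}

Two other methods come close in restricted ranges. If $q$ is fixed, one can find good inner codes by exhaustive search and concatenate them as in \cite{bz}, but the search is not polynomial in $\log q$. For fixed $q$, Theorem~\ref{thm:allq} only asserts that the codes are asymptotically good. Its content is that the constant and the polynomial running time are uniform in $q$.

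The second method starts from dense lattices, which can be constructed efficiently \cite{lt,kovacevic} and in some cases decoded efficiently \cite{mookpeikert}. For a small prime $p$, rescaling a Construction~D lattice by a power of $p$ gives a code over $\Z/p^s\Z$ with large Lee distance. For large $s$, however, this code is not free and contains all of $\langle p^{s-1}\rangle$, so its last generalized Lee distance is only $p^{s-1}$. Over a prime field no such rescaling is available.

We have made no attempt to optimize our constants, and they are very small. For small parameters the algebraic codes above have better guarantees.

\section{Conclusions and Future Work}\label{sec:conclusions}

For rates bounded away from $0$ and $1$, explicit and efficiently decodable free codes attain the bound $nq^{1-R}$ up to a constant factor, for every modulus. For a fixed prime and a fixed rational rate, they can do so on all filtration subcodes at once. These results concern the order of the distances. They do not decide the question in \cite{bw} on the density of codes that attain a bound exactly.

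Three questions seem natural. Can the constant in Theorem~\ref{thm:padic} be made independent of $p$? Can the constant in Theorem~\ref{thm:allq} be kept bounded away from zero as the rate tends to zero? Finally, the dual of an MDS code is again MDS. Is there an explicit family, for all moduli, in which both the code and its dual have order-optimal Lee distance?

\end{document}
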